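# Semi-parametric INAR(1) estimation and bootstrap inference uniformly up to the unit root

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order integer-valued autoregressive (INAR(1)) model is specified by a thinning coefficient $\alpha$ and an innovation distribution $G$. The non-parametric maximum likelihood estimator (NPMLE) of $(\alpha,G)$ and its bootstrap have so far been studied only for fixed $\alpha<1$.

We give a limit theory that is uniform in $\alpha\in[a,1]$ for every $a>0$, and in $G$ over a non-parametric class containing the usual innovation laws. The NPMLE of $G$ is $\sqrt n$-consistent, asymptotically normal and attains the information bound throughout. The unmodified semi-parametric INAR bootstrap is uniformly consistent for it. The estimator of $1-\alpha$ has relative error $O_P(\Lambda^{-1/2})$, where $\Lambda$ is the expected number of units removed by thinning. For coefficients below one, the bootstrap is consistent for $\alpha$ if and only if $\Lambda\to\infty$. We also show that the sample size needed grows exponentially with the innovation mean, and that uniform $\sqrt n$-consistency is impossible for every order $p\ge2$.

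## 1. Introduction

Many count time series record a stock, such as open insurance claims or firms in a market. Most units present in one period are still present in the next, so these series are strongly persistent. The standard model is the INAR(1) recursion of McKenzie (1985) and Al-Osh and Alzaid (1987),
$$X_t=\alpha\circ X_{t-1}+\varepsilon_t,\qquad t=1,\dots,n,\qquad X_0=x_0. \tag{1.1}$$
Given the past, $\alpha\circ X_{t-1}\sim\mathrm{Bin}(X_{t-1},\alpha)$ and $\varepsilon_t\sim G$ are independent. Here $G$ is a probability mass function (pmf) on $\mathbb N_0$. The innovations cannot be recovered from the data, even if $\alpha$ is known.

Drost, van den Akker and Werker (2009a) introduced the NPMLE for stationary INAR models and studied its efficiency. Jentsch and Weiß (2019) built a bootstrap on it. Faymonville and Jentsch (2025) extended the bootstrap theory to joint inference on the coefficients and $G$. In all of this work the coefficients are fixed inside the stationarity region.

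A separate literature lets $\alpha$ tend to one. Least squares is treated by Ispány, Pap and van Zuijlen (2003) for $1-\alpha\asymp n^{-1}$, by Peng et al. (2024) for mildly unstable models, and by Anne et al. (2026) for related affine processes. Drost, van den Akker and Werker (2009b) found a Poisson limit experiment for $1-\alpha\asymp n^{-2}$. These papers aim at $\alpha$ or the innovation mean. To our knowledge, there is no limit theory for the NPMLE along any sequence $\alpha\to1$. In particular, no uniformly valid inference for $G$, in the sense of Mikusheva (2007), is available.

There are reasons to doubt that such inference exists. For fixed $\alpha$, one can read off $G$ from the transitions out of state zero, but these disappear as $\alpha\to1$. The autoregressive bootstrap fails at the unit root (Basawa et al., 1991). For $\alpha=0.9$ and Poi(3) innovations, Faymonville and Jentsch (2025) report coverage close to zero for the entries of $G$.

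We prove that persistence is nevertheless no asymptotic obstacle. Near the unit root, an increment of (1.1) is roughly an innovation minus a Poisson variable. Its generating function is $g(z)e^{\lambda(1/z-1)}$, where $g$ is the generating function of $G$. Because $g$ contains no negative powers of $z$, this factorization determines both $\lambda$ and $G$. Lemma A.2 turns this observation into an inverse inequality whose constant stays bounded as $\alpha\to1$.

Section 2 introduces the estimator and the assumption. Section 3 contains the main results, and Section 4 applies them to confidence intervals. Section 5 concludes. The technical proofs are in the appendices and do not use the earlier limit theorems for the NPMLE.

## 2. Preliminaries

Put $\gamma=1-\alpha$ and $\theta=(\gamma,G)$. Let $D_t=X_{t-1}-\alpha\circ X_{t-1}$ be the number of removed units, and let $Y_t=X_t-X_{t-1}=\varepsilon_t-D_t$. Write $b_{\gamma,x}$ for the $\mathrm{Bin}(x,\gamma)$ pmf and $(Sf)(y)=f(y+1)$ for the shift. Set $G(k)=0$ for $k<0$. Given $X_{t-1}=x$, the pmf of $Y_t$ is
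$$p_{\theta,x}(y)=\sum_{d}b_{\gamma,x}(d)G(y+d)=\big((\alpha+\gamma S)^xG\big)(y). \tag{2.1}$$
An NPMLE $\hat\theta=(\hat\gamma,\hat G)$ is any measurable maximizer of $\prod_{t=1}^np_{\theta,X_{t-1}}(Y_t)$ over all $\gamma\in[0,1]$ and all pmfs on $\mathbb N_0$. It exists, since the maximization may be restricted to pmfs on $[0,\max_tX_t]$.

**Assumption 1** (Parameter set). Fix $a\in(0,1)$, $R\ge1$ and finite constants $M_1,M_2,\dots$. The triple $(\gamma,G,x_0)$ lies in the set $\mathcal P$ defined by
$$0\le\gamma\le1-a,\qquad \gamma x_0\le R,\qquad G(1)\ge a,$$
$$G(k+1)\le R\,G(k)\ \ (k\ge0),\qquad \sum_kk^jG(k)\le M_j\ \ (j\ge1).$$

The estimator does not use these constants. Poisson, negative binomial, geometric and binomial laws qualify, as do their zero-inflated versions. The ratio condition follows from Assumption 3.1 of Drost et al. (2009b). Unlike Faymonville and Jentsch (2025), we need neither exponential moments nor an exponential lower bound on $G$, which excludes the Poisson law. A stationary start is covered by conditioning on $X_0$, because $\gamma X_0$ then has the same mean as $\varepsilon_t$. The bound $\alpha\ge a$ avoids the boundary problem at $\alpha=0$ (cf. Andrews, 2000).

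All parameters may depend on $n$. Define
$$m_t=EX_t,\qquad s=\frac1n\sum_{t=1}^nm_{t-1},\qquad\lambda=\gamma s,\qquad\Lambda=n\lambda=E\sum_{t=1}^nD_t .$$
With $n_\gamma=\min(n,1/\gamma)$, we have for $n\ge2$ and $t\le n$
$$s\asymp x_0+n_\gamma,\qquad cst/n\le m_t\le Cs,\qquad \lambda\le C. \tag{2.2}$$
To see this, write $m_t=\alpha^tx_0+E\varepsilon_1\sum_{i<t}\alpha^i$. The sum lies between $(1-e^{-1})n_\gamma t/n$ and $n_\gamma$. Moreover, $x_0\le Rn_\gamma$ if $n\gamma\ge1$, and $\alpha^t\ge1/4$ otherwise. It also follows that $\lambda\ge c$ if $n\gamma\ge1$, and that $s\ge cn$ if $n\gamma<1$.

We next define the information operator for $\gamma>0$. Let $\bar\nu$ be the average of the laws of $X_0,\dots,X_{n-1}$. Take $X\sim\bar\nu$, $D\mid X\sim b_{\gamma,X}$ and an independent $\varepsilon\sim G$. Put $Y=\varepsilon-D$ and $\tau=\sqrt{\alpha\lambda}$. For $v=(\xi,h)$ in $\mathbb H=\mathbb R\times L^2(G)$, let
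$$W_v=\xi\,\frac{D-\gamma X}{\tau}+h(\varepsilon),\qquad Av=E(W_v\mid X,Y),\qquad J=A^*A .$$
Since $EW_v^2=\|v\|^2$, we have $0\le J\le1$. The adjoint is
$$A^*\phi=\big(E[\phi(X,Y)(D-\gamma X)]/\tau,\ \ k\mapsto E\phi(X,k-D)\big). \tag{2.3}$$
In particular, $J\mathbf 1=\mathbf 1$ for $\mathbf 1=(0,1)$. If $h$ is bounded with mean zero, $n\langle v,Jv\rangle$ is the Fisher information of the sample at $u=0$ in the submodel
$$\theta_u=\big(\gamma+u\xi\tau/s,\ (1+uh)G\big). \tag{2.4}$$
We write $e_*=(1,0)$ and $e_k=(0,1_{\{k\}})$.

Finally, fix $r\ge0$. Let $\mathbb B_r$ be the product of $\mathbb R$ and the sequence space with norm $\|z\|_{1,r}=\sum_k(1+k)^r|z_k|$. Let $d_r$ be the bounded Lipschitz metric for laws on $\mathbb B_r$. The weights make the moments of $G$ up to order $r$ continuous functionals.

## 3. Semi-parametric INAR Bootstrap up to the Unit Root

### 3.1 The bootstrap scheme

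We use the scheme of Jentsch and Weiß (2019), started at the observed initial value.

* **Step 1.** Compute an NPMLE $\hat\theta$ from $X_0,\dots,X_n$.
* **Step 2.** Generate $X_1^*,\dots,X_n^*$ from (1.1) with parameter $\hat\theta$ and $X_0^*=x_0$.
* **Step 3.** Compute an NPMLE $\hat\theta^*=(\hat\gamma^*,\hat G^*)$ from this sample.

The symbols $P^*$ and $\mathcal L^*$ denote probability and law given the data.

### 3.2 Limit theory

Let $N=\#\{t\le n:Y_t<0\}$ be the number of downward moves. Let $G_n^\varepsilon$ be the empirical pmf of the unobserved innovations.

**Theorem 3.1** (Limit distribution of the NPMLE). *Consider any sequence in $\mathcal P$.*

*(a) If $\Lambda\ge n^{1/10}$, then $J\ge\kappa$ for some $\kappa>0$ and all large $n$, and*
$$d_r\Big(\mathcal L\Big(\sqrt{\Lambda/\alpha}\,\frac{\hat\gamma-\gamma}{\gamma},\ \sqrt n(\hat G-G)\Big),\ \mathcal L(Z_n)\Big)\to0 .$$
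*Here $Z_n$ is centered Gaussian with*
$$\mathrm{Cov}(Z_n(i),Z_n(j))=\langle e_i,J^{-1}e_j\rangle-\langle e_i,\mathbf 1\rangle\langle e_j,\mathbf 1\rangle,\qquad i,j\in\{*\}\cup\mathbb N_0 .$$

*(b) If $\Lambda\le n^{1/10}$, which includes $\alpha=1$, then*
$$\sqrt n\,\|\hat G-G_n^\varepsilon\|_{1,r}\xrightarrow{P}0,\qquad G(0)\,ns\,\hat\gamma=N+o_P(1),\qquad d_{TV}\big(\mathcal L(N),\mathrm{Poi}(G(0)\Lambda)\big)\to0 .$$

The cut at $n^{1/10}$ is technical, and every sequence splits into subsequences of the two types. The covariance in (a) is the Cramér–Rao bound. In (b), the NPMLE does as well as if the innovations had been observed.

The error of $\hat\alpha=1-\hat\gamma$ is $O_P(\gamma/\sqrt\Lambda)$. For $x_0=0$, this gives the known rates $n^{-1/2}$, $n^{-3/2}$ and $n^{-2}$ at $\gamma\asymp1$, $n^{-1}$ and $n^{-2}$, and covers the ranges between them. Whenever $n\gamma\ge1$, the error is of order $\gamma/\sqrt n$. For a stationary series with $n\gamma\to\infty$, the usual least squares standard error has the larger order $\sqrt{\gamma/n}$.

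For the bootstrap, put
$$T_n=\sqrt n\big(s(\hat\gamma-\gamma),\ \hat G-G\big),\qquad T_n^*=\sqrt n\big(s(\hat\gamma^*-\hat\gamma),\ \hat G^*-\hat G\big).$$
The common factor $s$ need not be known in order to compute intervals.

**Theorem 3.2** (Uniform bootstrap consistency).

*(a) For every $\eta>0$,*
$$\sup_{(\gamma,G,x_0)\in\mathcal P}P\Big(d_r\big(\mathcal L^*(T_n^*),\mathcal L(T_n)\big)>\eta\Big)\to0 .$$

*(b) Along a sequence in $\mathcal P$ with $\gamma>0$,*
$$\sup_z\big|P^*(\hat\gamma^*-\hat\gamma\le z)-P(\hat\gamma-\gamma\le z)\big|\xrightarrow{P}0$$
*holds if and only if $\Lambda\to\infty$.*

*Proof of Theorems 3.1 and 3.2.* It suffices to argue along sequences in $\mathcal P$ of one of the two types. Lemmas A.5 and A.6 describe the NPMLE under every deterministic sequence $\theta^\circ$ that is close to $\theta$ in the sense of Section A.1. The choice $\theta^\circ=\theta$, together with Lemma A.3, gives Theorem 3.1.

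The same lemmas approximate the law of $\sqrt n(s(\hat\gamma-\gamma^\circ),\hat G-G^\circ)$ under $\theta^\circ$ by a Gaussian law that does not depend on $\theta^\circ$. The deterministic sets $\Theta_n$ in (A.6) contain $\hat\theta$ with probability tending to one, and every sequence drawn from them is close. Hence the approximation is uniform over $\Theta_n$, and we may insert $\theta^\circ=\hat\theta$ (cf. Beran, 1997). This proves Theorem 3.2(a).

For (b), first let $\Lambda\ge n^{1/10}$. The variance of $Z_n(*)$ lies in $[1,1/\kappa]$, so Lemma A.5 and Pólya's theorem give the claim.

Next let $\Lambda\le n^{1/10}$ and $\Lambda\to\infty$. By Lemma A.6, $G(0)ns(\hat\gamma-\gamma^\circ)/\sqrt{G(0)\Lambda}$ is asymptotically standard normal under every close sequence with $\gamma^\circ/\gamma\to1$. In particular, $\hat\gamma/\gamma\to1$ in probability under $\theta$. We may therefore insert $\theta^\circ=\hat\theta$ as before.

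Finally, let $\Lambda$ be bounded along a subsequence. Lemma A.6 gives $P(\hat\gamma=0)\ge P(N=0)-o(1)\ge c>0$, so $P(\hat\gamma-\gamma<0)\ge c$. On the event $\{\hat\gamma=0\}$, however, $P^*(\hat\gamma^*-\hat\gamma<0)=0$. ∎

### 3.3 Lower bounds

The uniformity extends neither to large innovation means nor to the higher-order models of Du and Li (1991).

**Theorem 3.3** (Limits of uniform inference). *Let $P_G^n$ be the law of the sample under the innovation pmf $G$.*

*(a) Let $\alpha\in(0,1)$, $\mu\ge1$ and $X_0\sim\mathrm{Poi}(\mu/\gamma)$. For $|u|\le1$, let $G_u(k)\propto(1+u(-1)^k)\mu^k/k!$. With an absolute constant $C$,*
$$d_{TV}(P^n_{G_u},P^n_{G_0})\le Cn\sqrt\mu\,e^{-2\alpha\mu}.$$

*(b) Consider the INAR($p$) model with $p\ge2$, all coefficients equal to $1/p$, and zero initial values. Fix $G$ as in Assumption 1 and put $G_u=G+u(1_{\{1\}}-1_{\{0\}})$. There are $u_n\to0$ with $\sqrt n\,u_n\to\infty$ and $d_{TV}(P^n_{G_{u_n}},P^n_G)\to0$.*

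Taking $u=\pm1$ in (a), even deciding whether all innovations are even or all are odd requires $n\ge c\,e^{2\alpha\mu}/\sqrt\mu$. Part (b) is akin to the difficulty of estimating immigration in critical branching processes (Wei and Winnicki, 1990).

## 4. Methodological Applications

For a real functional $\Xi$, Hall's interval is $[\Xi(\hat\theta)-q^*_{1-\delta/2},\,\Xi(\hat\theta)-q^*_{\delta/2}]$, where $q^*$ denotes the bootstrap quantiles of $\Xi(\hat\theta^*)-\Xi(\hat\theta)$.

### 4.1 Innovation probabilities, dispersion and prediction

Faymonville and Jentsch (2025) propose such intervals for $G(k)$, for the dispersion index $ID_\varepsilon=\mathrm{Var}(\varepsilon_t)/E\varepsilon_t$, and for predictive probabilities $P(X_{n+1}\in I\mid X_n=x)$. We let $I\subset\mathbb N_0$ and $x=O(s)$ be non-random.

**Corollary 4.1.** *For each of these functionals and each sequence in $\mathcal P$, the laws of $\sqrt n(\Xi(\hat\theta)-\Xi(\theta))$ and, in probability, of its bootstrap version merge weakly with a common $N(0,\sigma_n^2)$. If $\liminf\sigma_n>0$, the coverage of Hall's interval tends to $1-\delta$. For $ID_\varepsilon$, this convergence is uniform on $\mathcal P$. For $G(k)$, it is uniform on every subset where $G(k)$ is bounded away from zero.*

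*Proof.* Under a close sequence, $\sqrt n(\Xi(\hat\theta)-\Xi(\theta^\circ))$ equals a linear functional of $\sqrt n(s(\hat\gamma-\gamma^\circ),\hat G-G^\circ)$, up to $o_P(1)$. This functional has bounded norm on $\mathbb B_2$ and does not depend on $\theta^\circ$. For $ID_\varepsilon$ this is the delta method, and for prediction it is Lemma B.1(iii) with (A.5). Now argue as for Theorem 3.2(a).

Since $J^{-1}\ge1$, a functional of $G$ with gradient $f$ has $\sigma_n^2\ge\mathrm{Var}f(\varepsilon)$. For $G(k)$, this bound is at least $aG(k)/R$. For $ID_\varepsilon$, with $\mu=E\varepsilon$, we have $f(0)-f(1)=1+(E\varepsilon^2-\mu)/\mu^2\ge1$. Hence $\sigma_n^2\ge G(0)G(1)\ge a^2/R$. ∎

### 4.2 A uniformly valid interval for the coefficient

The failure in Theorem 3.2(b) can be repaired. If $N\ge\log n$, let $\mathcal C_n$ be Hall's interval for $\gamma$. Otherwise, let $\mathcal C_n$ consist of all $\gamma'$ for which $\gamma'\hat G(0)\sum_tX_{t-1}$ lies in the exact equal-tailed $(1-\delta)$-interval for a Poisson mean based on $N$ (Garwood, 1936).

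**Corollary 4.2.** $\liminf_n\inf_{\mathcal P}P(\gamma\in\mathcal C_n)\ge1-\delta$.

*Proof.* We argue along subsequences. Let $\Lambda\ge n^{1/10}$. A downward move has conditional probability at least $G(0)(1-\alpha^{X_{t-1}})$. By Lemma B.2(iii), these probabilities sum to at least $c\Lambda$ with probability tending to one. Hence $P(N\ge\log n)\to1$, and Hall's interval is valid by the proof of Theorem 3.2(b).

Let $\Lambda\le n^{1/10}$. By (A.5) and Lemma B.2(ii), $\gamma\hat G(0)\sum_tX_{t-1}=m+o_P(1)$ with $m=G(0)\Lambda$. There are three cases.

* If $m\to\infty$, the coverage events of both intervals agree with $\{|N-m|\le z_{1-\delta/2}\sqrt m\}$ up to probability $o(1)$. Here $z_{1-\delta/2}$ is the normal quantile.
* If $m\to m_\infty\in(0,\infty)$, the Poisson interval is used. Its interior contains $m_\infty$ with limiting probability at least $1-\delta$.
* If $m\to0$, then $N=0$ and the interval covers, with probability tending to one. ∎

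## 5. Conclusion

In the INAR(1) model, the NPMLE and its bootstrap need no modification near the unit root when the target is the innovation distribution. For $\alpha$, a modification is needed exactly when the expected number of removals does not diverge. The results are asymptotic and concern exact maximizers of the likelihood. By Theorem 3.3, they can become relevant only at very large sample sizes if the innovation mean is large. We have not treated innovation laws with gaps in their support or with only finitely many moments.

## Appendix A. Proofs of the Main Results

### A.1 Setting

Fix a sequence in $\mathcal P$. Passing to subsequences, we assume one of two cases:

* **Case I:** $\gamma\ge c$, so that $s\asymp1$.
* **Case II:** $\gamma\to0$, so that $s\to\infty$.

Positive constants $c,C$ may depend on the sequences considered but not on $n$, which is taken large. "Whp" means with probability tending to one. We write $\zeta_n\prec a_n$, or $\zeta_n=O_\prec(a_n)$, if $P(|\zeta_n|>n^\epsilon a_n)\to0$ for every $\epsilon>0$.

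Let $H^2(q,q')=\sum(\sqrt q-\sqrt{q'})^2$ and $H_x(\theta',\theta'')=H(p_{\theta',x},p_{\theta'',x})$. Define
$$\rho^2(\theta',\theta'')=s(\sqrt{\gamma'}-\sqrt{\gamma''})^2+H^2(G',G'').$$
A deterministic sequence $\theta^\circ=(\gamma^\circ,G^\circ)$ is *close* if $\rho(\theta^\circ,\theta)\prec n^{-1/2}$ and each moment of $G^\circ$ is bounded in $n$.

**Except in Section A.5, the data are generated from $x_0$ and a close sequence $\theta^\circ$.** The quantities $m_t,s,\lambda,\Lambda,\tau,\bar\nu,A,J$ and the variables $(X,D,\varepsilon,Y)$ always refer to $\theta$.

Let $\nu_n$ be the empirical law of $X_0,\dots,X_{n-1}$, and put
$$\mathbb P_nf=\frac1n\sum_{t=1}^nf(X_{t-1},Y_t),\qquad P_{\theta'}f=\sum_{x,y}\nu_n(x)p_{\theta',x}(y)f(x,y).$$
By Lemma B.2(i), each moment of $V_t=1+X_{t-1}/s+D_t+\varepsilon_t$ is bounded. A diagonal argument gives integers $K\prec1$ with $K\ge\log^2n$ such that, under both $\theta$ and $\theta^\circ$,
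$$\max_{t\le n}E\big[V_t^4\,1\{V_t>K^{1/3}\}\big]\le n^{-10}. \tag{A.1}$$
In particular, $\max_tV_t\le K^{1/3}$ whp. We also use the standard bound
$$\max_yp_{\theta',x}(y)\le\max_db_{\gamma',x}(d)\le C\big(x\gamma'(1-\gamma')\big)^{-1/2}. \tag{A.2}$$

### A.2 Rate of convergence

**Lemma A.1** (Localization). *We have $s\hat\gamma=O_P(1)$ and $\sum_x\nu_n(x)H_x^2(\hat\theta,\theta)\prec1/n$. Whp, $\hat G$ is supported on $[0,K/2]$.*

*Proof.* *Step 1: the coefficient.* Only Case II needs an argument. The expectation of $-\log p_{\theta^\circ,X_{t-1}}(Y_t)\ge0$ is at most the entropy of $Y_t$. This is bounded because $E|Y_t|\le C$. Jensen's inequality and the definition of $\hat\theta$ give
$$\log\mathbb P_np_{\hat\theta}\ge\mathbb P_n\log p_{\theta^\circ}=O_P(1).$$
It therefore suffices to show that $\sup\{\mathbb P_np_{\theta'}:s\gamma'\ge L_n\}\to0$ in probability whenever $L_n\to\infty$.

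Fix $L$. If $s\gamma'(1-\gamma')\ge L$, then (A.2) gives $p_{\theta',x}\le\min(1,C(Lx/s)^{-1/2})$. By Lemma B.2(i) and (2.2), the $\nu_n$-average of this bound is at most $CL^{-1/2}+o_P(1)$.

Otherwise $s\gamma'>2L$ forces $\gamma'>1/2$, and hence $1-\gamma'\le2L/s$. For $x\le Cs$ we then have $p_{\theta',x}(y)\le Q(x+y)$, where
$$Q(z)=\sum_{j\ge0}\frac{(2CL)^j}{j!}G'(z-j)$$
has total mass $e^{2CL}$. Thus
$$\mathbb P_np_{\theta'}\le e^{2CL}\big(\max_x\nu_n(x)+1/n\big)+\nu_n(x>Cs).$$
For large $C$, this is $o_P(1)$ by Lemma B.2(i) and (iv). Now let $L\to\infty$.

*Step 2: the support.* Suppose that $k\ge1$, $\hat G(k)>0$ and $k-Y_t>(X_{t-1}+1)\hat\gamma$ for all $t$. For $d>(x+1)\hat\gamma$ we have $b_{\hat\gamma,x}(d-1)\ge b_{\hat\gamma,x}(d)$, strictly if the right side is positive. If the mass at $k$ contributes to some factor of the likelihood, moving it to $k-1$ increases the likelihood. If it does not, deleting it and renormalizing does so. Both are impossible, so the largest support point is $O_P(K^{1/3})$.

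*Step 3: the rate.* We use upper brackets, as in Wong and Shen (1995). Let $s\gamma'\le K$ and let $G'$ be supported on $[0,K]$. In (2.1), round $\gamma'$ and $1-\gamma'$ up to multiples of $1/(n^3s)$, and round each $G'(k)$ up to a multiple of $n^{-3}$. This gives functions $\bar p_x\ge p_{\theta',x}$ of total mass at most $1+CKn^{-3}$ for $x\le Ks$. Their number $\mathcal N$ satisfies $\log\mathcal N\prec1$. For such $x$,
$$a_x:=\sum_y\sqrt{\bar p_x(y)p_{\theta^\circ,x}(y)}\le1-\tfrac12H_x^2(\theta',\theta^\circ)+(CKn^{-3})^{1/2}.$$
Since $ze^{1-z}\le1$, the product
$$\prod_t\Big(\frac{\bar p_{X_{t-1}}(Y_t)}{p_{\theta^\circ,X_{t-1}}(Y_t)}\Big)^{1/2}e^{1-a_{X_{t-1}}}$$
has expectation at most one. Whp, all these products are at most $n\mathcal N$. For the bracket of $\hat\theta$, the likelihood ratio is at least one. Hence $\sum_tH^2_{X_{t-1}}(\hat\theta,\theta^\circ)\le2\log(n\mathcal N)+2$. By Lemma B.1(ii), we may replace $\theta^\circ$ by $\theta$. ∎

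**Lemma A.2** (Uniform inverse inequality). *Let $\mathcal X=\{0\}$ in Case I and $\mathcal X=[cs,s/c]$ in Case II. For large $n$, all integers $x\in\mathcal X$ and all $\theta'$,*
$$\min\big(1,\rho(\theta',\theta)\big)\le C\eta,\qquad \eta:=H_x(\theta',\theta)+H_{x+1}(\theta',\theta).$$

*Proof.* We may assume that $\eta$ is below a small constant. Write $p_x,p'_x$ for the two transition laws. By (2.1),
$$(\gamma'-\gamma)(S-1)p_x=(p'_{x+1}-p_{x+1})-(1-\gamma'+\gamma'S)(p'_x-p_x).$$
Also $\|(S-1)p_x\|_1\ge p_x(0)\ge\alpha^xG(0)\ge c$. Hence $|\gamma'-\gamma|\le C\eta$. This settles Case I, since $H_0(\theta',\theta)=H(G',G)$.

In Case II we may now assume $\gamma,\gamma'\le\gamma_0$ for a small constant $\gamma_0$. The constants below do not depend on $\gamma_0$. From $p'_x(0)\ge c-2\eta$ and (A.2), we obtain $x\gamma'\le C$.

*Step 1: the coefficient.* Label the two parameters $(\gamma_\pm,G_\pm)$ so that $\gamma_-\le\gamma_+$. Put
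$$\delta=x(\gamma_+-\gamma_-)\le C,\qquad B_\pm=(1+\gamma_\pm(S-1))^x,\qquad\Pi=e^{\delta(S-1)}.$$
On $\ell^1(\mathbb Z)$, the contractions $1+\gamma_+(S-1)$ and $(1+\gamma_-(S-1))e^{(\delta/x)(S-1)}$ differ by at most $C\gamma_0\delta/x$ in norm. Taking $x$th powers gives $\|B_+-B_-\Pi\|\le C\gamma_0\delta$. The Neumann series gives
$$\|B_-^{-1}-1\|\le(1-2\gamma_-)^{-x}-1\le C\lambda .$$
Let $\Delta=B_+G_+-B_-G_-=\pm(p'_x-p_x)$. Applying $B_-^{-1}$ to $\Delta$ yields
$$\|\Pi G_+-G_--\Delta\|_1\le C(\lambda\eta+\gamma_0\delta). \tag{A.3}$$

We evaluate (A.3) at $y=-1$, where $G_-$ vanishes. Since $p_x(-1)\le\gamma x\le C\lambda$, Lemma B.1(i) gives $|\Delta(-1)|\le C(\sqrt\lambda\,\eta+\eta^2)$. Thus
$$(\Pi G_+)(-1)\le C(\sqrt\lambda\,\eta+\eta^2+\gamma_0\delta).$$
On the other hand, $(\Pi G_+)(0)\ge c$. If $G_+=G$, this holds because $(\Pi G)(0)\ge e^{-\delta}G(0)$. If $G_-=G$, it follows from (A.3) at $y=0$. With $\pi_\delta$ the Poisson pmf, the Cauchy–Schwarz inequality gives
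$$(\Pi G_+)(-1)=\delta\sum_k\frac{G_+(k)\pi_\delta(k)}{k+1}\ge\frac{\delta\,(\Pi G_+)(0)^2}{1+\delta}\ge c\delta .$$
For small $\gamma_0$, we conclude that $\delta\le C(\sqrt\lambda\,\eta+\eta^2)$. Considering $\sqrt\lambda\le\eta$ and $\sqrt\lambda>\eta$ separately, we obtain
$$s(\sqrt{\gamma'}-\sqrt\gamma)^2\le C\min(\delta,\delta^2/\lambda)\le C\eta^2 .$$

*Step 2: the innovation law.* Restrict all sequences to $\mathbb N_0$. Let $\|f\|_G^2=\sum_kf(k)^2/G(k)$ for $f$ vanishing off the support of $G$. The shift has norm at most $1$ for $\|\cdot\|_1$ and at most $\sqrt R$ for $\|\cdot\|_G$.

Let $B,B'$ be the operators of Step 1 for $\gamma,\gamma'$. In both norms, $\|B'^{-1}\|\le C$ and $\|B-B'\|\le C\delta\le C\eta$. On $\mathbb N_0$ we have $p_x\le(\alpha+\gamma R)^xG\le CG$, and
$$G'-G=\underbrace{B'^{-1}\big[2\sqrt{p_x}(\sqrt{p'_x}-\sqrt{p_x})+(B-B')G\big]}_{f_1}+\underbrace{B'^{-1}\big[(\sqrt{p'_x}-\sqrt{p_x})^2\big]}_{f_2}.$$
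Hence $\|f_1\|_G\le C\eta$ and $\|f_2\|_1\le C\eta^2$. Pointwise,
$$(\sqrt{G'}-\sqrt G)^2\le\min\big((G'-G)^2/G,\ |G'-G|\big)\le4f_1^2/G+2|f_2| .$$
Summation gives $H^2(G',G)\le C\eta^2$. ∎

Sum the squared inequality of Lemma A.2 over the indices in Lemma B.2(iii). Whp, simultaneously for all $\theta'$,
$$\min\big(1,\rho^2(\theta',\theta)\big)\le C\sum_x\nu_n(x)H_x^2(\theta',\theta). \tag{A.4}$$
Lemma A.1 now gives
$$\rho(\hat\theta,\theta)\prec n^{-1/2}. \tag{A.5}$$
So there are deterministic $r_n\prec n^{-1/2}$ such that, whp,
$$\hat\theta\in\Theta_n:=\{\theta':\rho(\theta',\theta)\le r_n,\ \operatorname{supp}G'\subset[0,K]\}. \tag{A.6}$$
Every sequence from $\Theta_n$ is close, because $\sum_kk^jG'(k)\le M_j+2K^jr_n$.

Whp $\hat\gamma<1$, and the first-order conditions for the maximum are
$$\hat G(k)=\frac1n\sum_t\hat P_t(\varepsilon=k),\qquad\hat\gamma\sum_tX_{t-1}=\sum_t\hat E_tD,\qquad\sum_t\frac{b_{\hat\gamma,X_{t-1}}(k-Y_t)}{p_{\hat\theta,X_{t-1}}(Y_t)}\le n. \tag{A.7}$$
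Here $\hat P_t$ and $\hat E_t$ refer to the conditional law of the removals and the innovation given $(X_{t-1},Y_t)$, computed under $\hat\theta$. The middle equation is trivial if $\hat\gamma=0$.

### A.3 The information operator and linearization

In this section $\gamma>0$. Put $y^-=\max(-y,0)$. For $d>y^-$, Assumption 1 gives
$$d\,b_{\gamma,x}(d)G(y+d)\le(R\gamma x/\alpha)\,b_{\gamma,x}(d-1)G(y+d-1).$$
Summing over $d$ shows that, whenever $p_{\theta,x}(y)>0$,
$$E(D\mid X=x,Y=y)\le y^-+R\gamma x/\alpha. \tag{A.8}$$
We regard $\mathbb H$ as the $L^2$ space of the measure on $\{*\}\cup\mathbb N_0$ with mass $1$ at $*$ and mass $G(k)$ at $k$.

**Lemma A.3** (Invertibility). *There are $\kappa>0$ and $q>2$ such that $J\ge\kappa$ and $\|J^{-1}\|_{L^q\to L^q}\le C$ for large $n$.*

*Proof.* Take expectations in (A.4) with $\theta^\circ=\theta$. This gives the same inequality with $\bar\nu$ in place of $\nu_n$, and twice the constant. Insert $\theta_u$ from (2.4) and let $u\to0$ with $n$ fixed. Then
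$$u^{-2}\rho^2(\theta_u,\theta)\to\tfrac14\big(\alpha\xi^2+Eh(\varepsilon)^2\big),\qquad u^{-2}\sum_x\bar\nu(x)H_x^2(\theta_u,\theta)\to\tfrac14E(Av)^2 .$$
The second limit uses dominated convergence and Lemma B.1(ii). Hence $J\ge\kappa$ on the orthogonal complement of $\mathbf 1$. Since $J\mathbf 1=\mathbf 1$, this holds on $\mathbb H$.

By (2.3), the first component of $Jv$ is bounded by $\|v\|$. By (A.8) and $Y^-\le D$, the second is bounded by $\|h\|_\infty+C|\xi|\lambda/\tau$, and $\lambda/\tau\le C$. Thus $1-J$ has norm at most $C$ on $L^\infty$ and at most $1-\kappa$ on $L^2$.

We use the interpolation device of Meyers (1963). By the Riesz–Thorin theorem, the norm of $1-J$ on $L^q$ is at most $(1-\kappa)^{2/q}C^{1-2/q}$. This is below one for $q$ near $2$, and the Neumann series gives the claim. ∎

Let $w(d,k)=\xi\min(d,K)+h(k)$ be bounded on $\mathbb N_0^2$. Let $\psi_{\theta'}(x,y)$ be its conditional expectation given $(x,y)$ under $\theta'$, with value zero if $p_{\theta',x}(y)=0$. Write $\psi=\psi_\theta$, and define $A^*\psi$ by (2.3) for all $k\in\mathbb N_0$. Put
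$$\ell_{\theta'}(\xi,h)=\xi s(\gamma'-\gamma)/\tau+\sum_kh(k)(G'-G)(k).$$

**Lemma A.4** (Linearization). *Uniformly over any deterministic family of $K+2$ such functions with $|w|\le1$,*
$$(\ell_{\hat\theta}-\ell_{\theta^\circ})(A^*\psi)=(\mathbb P_n-P_{\theta^\circ})\psi+O_\prec(1/n).$$
*Moreover, $\sigma^2(x)=\mathrm{Var}(\psi(x,Y)\mid X=x)$ is $C\gamma$-Lipschitz in $x$.*

*Proof.* *Step 1: the likelihood equation.* By Lemma A.1, whp $\hat P_t(D\le K)=1$ for all $t$. A $b_{\hat\gamma,x}$-distributed variable exceeds $K$ by at most $e^{2\hat\gamma x-K}$ in expectation. Hence (A.7) gives $(\mathbb P_n-P_{\hat\theta})\psi_{\hat\theta}\prec1/n$.

*Step 2: replacing $\psi_{\hat\theta}$ by $\psi$.* In square-root coordinates, $\Theta_n$ is a bounded subset of $\mathbb R^{K+2}$. It has an $n^{-3}$-net for $\rho$ of log-cardinality $\prec1$. Let $\theta''$ be the net point nearest to $\hat\theta$. Then
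$$(\mathbb P_n-P_{\hat\theta})(\psi_{\hat\theta}-\psi)=(\mathbb P_n-P_{\theta^\circ})(\psi_{\theta''}-\psi)+(P_{\theta^\circ}-P_{\hat\theta})(\psi_{\theta''}-\psi)+(\mathbb P_n-P_{\hat\theta})(\psi_{\hat\theta}-\psi_{\theta''}).$$
By Lemma B.1(ii) and $p_{\theta^\circ}\le2p_\theta+2(\sqrt{p_{\theta^\circ}}-\sqrt{p_\theta})^2$, we have $P_{\theta^\circ}(\psi_{\theta''}-\psi)^2\prec1/n$, uniformly over the net.

Freedman's (1975) inequality states that a martingale $M$ with increments bounded by $4$ satisfies
$$P(|M_n|\ge z,\ \langle M\rangle_n\le v)\le2\exp\big(-z^2/(2v+8z)\big).$$
With a union bound over the net and the family, the first term is $\prec1/n$. So is the second, by Lemma B.1(i) and (ii).

For the third term, Lemma B.1(ii) gives $P_{\hat\theta}|\psi_{\hat\theta}-\psi_{\theta''}|\prec n^{-3}$. It also gives $|\psi_{\hat\theta}-\psi_{\theta''}|\prec n^{-2}$ at all observations with $4p_{\theta''}\ge p_{\theta^\circ}\ge n^{-2}$. Whp no observation has $p_{\theta^\circ}<n^{-2}$, since $\max_t|Y_t|\le K$ whp and $n(2K+1)n^{-2}\to0$. Finally,
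$$P_{\theta^\circ}1\{4p_{\theta''}<p_{\theta^\circ}\}\le4\sum_x\nu_n(x)H_x^2(\theta'',\theta^\circ)\prec1/n .$$
Freedman's inequality and a union bound give the same order for the $\mathbb P_n$-measure of this set. The third term is therefore $\prec1/n$. Together with Step 1,
$$(P_{\hat\theta}-P_{\theta^\circ})\psi=(\mathbb P_n-P_{\theta^\circ})\psi+O_\prec(1/n). \tag{A.9}$$

*Step 3: replacing $\nu_n$ by $\bar\nu$.* For $\theta'\in\{\hat\theta,\theta^\circ\}$, Lemma B.1(iii) gives
$$(P_{\theta'}-P_\theta)\psi=s(\gamma'-\gamma)\,\nu_nu_*+\sum_k(G'-G)(k)\,\nu_nu_k+O_\prec(1/n), \tag{A.10}$$
where
$$u_k(x)=\sum_db_{\gamma,x}(d)\psi(x,k-d),\qquad u_*(x)=\frac xs\sum_yp_{\theta,x-1}(y)\big[\psi(x,y-1)-\psi(x,y)\big].$$
Note that $su_*(x)=\sum_y\psi(x,y)\,\partial_\gamma p_{\theta,x}(y)$ and $\partial_\gamma\log b_{\gamma,x}(d)=(d-\gamma x)/(\alpha\gamma)$. Hence $A^*\psi=(\tau\bar\nu u_*,(\bar\nu u_k)_k)$.

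Consider the conditional law of $(D,\varepsilon)$ at $(x+1,y)$. Conditioning further on survival of the last unit gives the conditional law at $(x,y)$. By symmetry among the units and (A.8), for $y\ge-x$,
$$|\psi(x+1,y)-\psi(x,y)|\le\frac{2E(D\mid X=x+1,Y=y)}{x+1}\le\frac{2y^-}{x+1}+C\gamma .$$
If $y$ lies above the support of $G$, both values of $\psi$ are zero.

Combine this bound with $\|b_{\gamma,x+1}-b_{\gamma,x}\|_1\le2\gamma$ and $(k-d)^-\le d$. It follows that $u_k$ is $C\gamma$-Lipschitz. The same argument applies to $\psi^2$, and averaging over $k$ gives the claim about $\sigma^2$. Likewise, the sum in $u_*$ has increments at most $C\gamma+C/(x+1)$. So $u_*$ has increments at most $C(1+x/s)/s$.

Lemma B.2(ii) and a union bound give $(\nu_n-\bar\nu)u_i\prec n^{-1/2}$, uniformly over $i\in\{*,0,\dots,K\}$ and the family. The terms with $k>K$ are negligible by (A.1). Thus (A.10) equals $\ell_{\theta'}(A^*\psi)+O_\prec(1/n)$. Insert this into (A.9). ∎

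### A.4 The two regimes

**Lemma A.5** (Many removals). *If $\Lambda\ge n^{1/10}$, then $U_n=\sqrt n\big(s(\hat\gamma-\gamma^\circ)/\tau,\ \hat G-G^\circ\big)$ satisfies $d_r(\mathcal L(U_n),\mathcal L(Z_n))\to0$.*

The scaling agrees with Theorem 3.1, because $\sqrt n\,s/\tau=\sqrt{\Lambda/\alpha}/\gamma$.

*Proof.* *Step 1: expansion.* For $i\in\{*,0,\dots,K\}$, let $v=(\xi,h)=J^{-1}e_i$, with $h=0$ off the support of $G$. Put $\bar h=h1\{|h|\le n^{1/10}\}$ and $\bar v=(\xi,\bar h)$. By Lemma A.3, $\|\bar v-v\|\le Cn^{-\beta}$ for some $\beta\in(0,1/20]$.

Let $\psi_i$ be the function $\psi$ associated with $w=\xi\min(d,K)/\tau+\bar h(k)$. Then $|w|\le\omega:=C(K/\tau+n^{1/10})$, and
$$\omega\prec n^{9/20},\qquad\lambda\omega^2\prec n^{1/5}.$$
By (A.1), $\psi_i$ differs from $A\bar v+\xi\gamma X/\tau$ by $O(n^{-4})$ in $L^2$. Also $A^*(\gamma X)=\lambda\mathbf 1$. Therefore
$$f_i=A^*\psi_i-(\xi\lambda/\tau)\mathbf 1-e_i$$
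has norm at most $Cn^{-\beta}$ in $\mathbb H$, and its second component is bounded by $C\omega$ on $\mathbb N_0$. Lemma B.1(i) gives
$$|\ell_{\theta'}(f_i)|\le C\big(n^{-\beta}\rho(\theta',\theta)+\omega\rho^2(\theta',\theta)\big).$$
Apply Lemma A.4 to $w/\omega$ and use $\ell_{\theta'}(\mathbf 1)=0$. Uniformly in $i$,
$$U_n(i)=\mathcal M_i+O_\prec(n^{-\beta}),\qquad\mathcal M_i=\sqrt n(\mathbb P_n-P_{\theta^\circ})\psi_i. \tag{A.11}$$

*Step 2: finite-dimensional laws.* Let $e,v,\psi,\mathcal M$ be matching fixed finite linear combinations of these objects. The martingale $\mathcal M$ has increments $O(\omega/\sqrt n)=o(1)$. Its predictable variation is $\nu_n\sigma_\circ^2$, where $\sigma_\circ(x)$ is the standard deviation of $\psi(x,\cdot)$ under $p_{\theta^\circ,x}$.

The standard deviation under a pmf $p$ equals $\min_m\|(\psi-m)\sqrt p\|_2$. Hence $|\sigma_\circ(x)-\sigma(x)|\le C\omega H_x(\theta^\circ,\theta)$. Lemmas B.1(ii), A.4 and B.2(ii) now yield
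$$E\,\nu_n(\sigma_\circ-\sigma)^2\prec n^{-1/10},\qquad E|(\nu_n-\bar\nu)\sigma^2|\prec\lambda\omega^2n^{-1/2}\prec n^{-3/10}.$$
Moreover, $(\bar\nu\sigma^2)^{1/2}$ differs by $O(n^{-\beta})$ from the square root of
$$E\,\mathrm{Var}(Av\mid X)=\langle v,Jv\rangle-\langle v,\mathbf 1\rangle^2=\langle e,J^{-1}e\rangle-\langle e,\mathbf 1\rangle^2 .$$
Pass to a subsequence along which all covariances of $Z_n$ converge. By the martingale central limit theorem, $U_n$ and $Z_n$ have the same finite-dimensional limits.

*Step 3: tightness.* The estimates of Step 2 give $E|\mathcal M_k|\le\sqrt{G(k)/\kappa}+O_\prec(n^{-\beta})$, uniformly in $k\le K$. Since $K\prec1$, these errors and those in (A.11) remain negligible after summation with the weights $(1+k)^r$. The coordinates $k>K$ are negligible by Lemma A.1, (A.1) and the moment bounds on $G^\circ$.

By Assumption 1, $\sum_{k>m}(1+k)^r\sqrt{G(k)}\to0$ as $m\to\infty$, uniformly in $G$. So $U_n$ is tight in $\mathbb B_r$. The same holds for $Z_n$, because $E|Z_n(k)|\le\sqrt{G(k)/\kappa}$. ∎

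**Lemma A.6** (Few removals). *Let $\Lambda\le n^{1/10}$.*

*(i) The quantities $s\gamma^\circ$, $s\hat\gamma$ and $\|\hat G-G_n^\varepsilon\|_{1,r}$ are $\prec n^{-9/10}$. The law of $\sqrt n(s(\hat\gamma-\gamma^\circ),\hat G-G^\circ)$ merges in $d_r$ with that of $(0,Z)$, where $Z$ is centered Gaussian with the multinomial covariance of $G$.*

*(ii) $G(0)ns\hat\gamma=N\big(1+O_\prec(n^{-1/4})\big)=N+o_P(1)$.*

*(iii) $d_{TV}\big(\mathcal L(N),\mathrm{Poi}(G(0)ns\gamma^\circ)\big)\to0$.*

*Proof.* Since $\lambda\to0$, we have $s\ge cn$. By Lemma B.2(ii), $\sum_tX_{t-1}=ns(1+O_\prec(n^{-1/2}))$.

(i) The first two bounds follow from $\sqrt{s\gamma'}\le\sqrt\lambda+\rho(\theta',\theta)$. The $\ell^1$-distance between $\hat P_t(\varepsilon\in\cdot)$ and the point mass at $\varepsilon_t$ is at most $2\hat E_tD+2D_t$. By (A.7),
$$\|\hat G-G_n^\varepsilon\|_1\le\frac2n\sum_t(\hat\gamma X_{t-1}+D_t)\prec n^{-9/10}.$$
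Both pmfs are supported on $[0,K]$ whp, so the weights do not change this order. The Gaussian approximation follows from the Lindeberg theorem and the tightness argument of Lemma A.5.

(ii) Whp all $D_t\le1$, because $n(s\gamma^\circ)^2\to0$. Then $Y_t\ge-1$ for all $t$. Put $z_t=\hat\gamma X_{t-1}$, so that $\max_tz_t\prec n^{-9/10}$. The pmf $b=b_{\hat\gamma,X_{t-1}}$ satisfies
$$b(0)=1+O(z_t),\qquad b(1)=z_t(1+O(z_t)),\qquad\sum_{d\ge2}d\,b(d)\le z_t^2 .$$
If $Y_t=-1$, then $\hat E_tD=1+O(z_t)$, because $\hat G(0)\ge c$ whp. If $Y_t=y\ge0$, then
$$\hat E_tD=z_t\,\frac{\hat G(y+1)+O(z_t)}{p_{\hat\theta,X_{t-1}}(y)},\qquad p_{\hat\theta,X_{t-1}}(y)=\hat G(y)+O(z_t).$$

Let $F=\{y:G(y)\ge n^{-1/4}\}$ and $\varphi(y)=1_F(y)G(y+1)/G(y)\le R$. For $Y_t\in F$, (A.5) gives $\hat E_tD=z_t(\varphi(Y_t)+O_\prec(n^{-1/4}))$.

For $y\in[0,K]\setminus F$, we have $\hat G(y+1)\prec n^{-1/4}$. The inequality in (A.7) with $k=y$ gives $\sum_{t:Y_t=y}1/p_{\hat\theta,X_{t-1}}(y)\le2n$. So all such observations together contribute $ns\hat\gamma\,O_\prec(n^{-1/4})$ to $\sum_t\hat E_tD$.

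The conditional mean of $\varphi(Y_t)$ given the past is
$$\sum_{y\in F}G(y+1)+O_\prec(n^{-1/2})=1-G(0)+O_\prec(n^{-1/4}).$$
Chebyshev's inequality for martingales then gives $\sum_tX_{t-1}\varphi(Y_t)=ns(1-G(0)+O_\prec(n^{-1/4}))$. The middle equation in (A.7) becomes
$$ns\hat\gamma\big(G(0)+O_\prec(n^{-1/4})\big)=N\big(1+O_\prec(n^{-9/10})\big).$$
Since $N\le\sum_tD_t\prec n^{1/10}$, this proves (ii).

(iii) For $\gamma\asymp n^{-2}$, this is Theorem 2.1 of Drost et al. (2009b). In general we use the coupling of Serfling (1975). The conditional probability of a downward move is
$$\pi_t=\gamma^\circ X_{t-1}G^\circ(0)+O\big((\gamma^\circ X_{t-1})^2\big).$$
Using common uniform variables, couple these moves with independent Bernoulli variables with means $a_t=\gamma^\circ m_{t-1}G(0)$. By Le Cam's inequality, the distance in (iii) is at most $\sum_tE|\pi_t-a_t|+\sum_ta_t^2$. By Lemma B.2(i) and $s\ge cn$, this is $\prec n^{-2/5}$. ∎

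### A.5 Proof of Theorem 3.3

(a) Under $G_0=\mathrm{Poi}(\mu)$, the chain is stationary with marginal $X\sim\mathrm{Poi}(\mu/\gamma)$. Coupling the two chains until they first differ bounds the distance by $nE\|(\alpha+\gamma S)^X(G_u-G_0)\|_1$. With $\Delta(k)=(-1)^kG_0(k)$,
$$G_u-G_0=u\,\frac{\Delta-e^{-2\mu}G_0}{1+ue^{-2\mu}} .$$
Parseval's identity gives
$$E\|(\alpha+\gamma S)^X\Delta\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\mu(1+\cos z)-2\alpha\mu(1-\cos z)}\,dz\le e^{-4\alpha\mu}.$$
Apply the Cauchy–Schwarz inequality on $|y|\le4\mu$. The remaining $y$ contribute at most $P(|Y_t|>4\mu)\le2e^{-2\mu}$, since $Y_t$ is a difference of two $\mathrm{Poi}(\mu)$ variables. Hence $E\|(\alpha+\gamma S)^X\Delta\|_1\le C\sqrt\mu\,e^{-2\alpha\mu}$.

(b) Let $\Delta=1_{\{1\}}-1_{\{0\}}$, and let $Q_t$ be the conditional law of the sum of the thinnings at time $t$. For small $u$ we have $|\Delta|\le CG_u$. Bounding each conditional Kullback–Leibler divergence by the chi-square divergence gives
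$$KL(P_G^n\,\|\,P^n_{G_u})\le Cu^2\sum_tE\|\Delta*Q_t\|_1\le Cu^2\sum_tE(1+X_{t-1})^{-1/2}.$$
The last step uses that $Q_t$ has the unimodal convolution factor $\mathrm{Bin}(X_{t-1},1/p)$, together with (A.2).

Barczy, Ispány and Pap (2011) consider primitive INAR($p$) processes with coefficient sum one, zero initial values and finite innovation variance. They show that $X_{\lfloor n\cdot\rfloor}/n$ converges weakly to a scaled squared Bessel process. Its dimension is positive here, so $X_t/t$ has a gamma limit and $X_t\to\infty$ in probability. The divergence is therefore $u^2o(n)$. Choose $u_n$ with $\sqrt n\,u_n\to\infty$ slowly enough, and apply Pinsker's inequality. ∎

## Appendix B. Auxiliary Results

**Lemma B.1** (Distances).

*(i) For pmfs $q,q'$ and bounded $f$,*
$$\Big|\sum f(q'-q)\Big|\le2\Big(\sum f^2q\Big)^{1/2}H(q,q')+\|f\|_\infty H^2(q,q').$$
*Likewise, $s|\gamma'-\gamma|\le2\sqrt\lambda\,\rho(\theta',\theta)+\rho^2(\theta',\theta)$.*

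*(ii) If $\gamma''\le1-a/2$ and $|w|\le1$, then*
$$H_x^2(\theta',\theta'')+\sum_y(p_{\theta',x}+p_{\theta'',x})(y)\,(\psi_{\theta'}-\psi_{\theta''})^2(x,y)\le C(1+x/s)\rho^2(\theta',\theta'').$$

*(iii) If $\rho(\theta',\theta)\le1$, then*
$$\big\|p_{\theta',x}-p_{\theta,x}-(\alpha+\gamma S)^x(G'-G)-(\gamma'-\gamma)x(S-1)p_{\theta,x-1}\big\|_1\le C(1+x/s)^2\rho^2(\theta',\theta).$$

*Proof.* (i) Use $q'-q=2\sqrt q(\sqrt{q'}-\sqrt q)+(\sqrt{q'}-\sqrt q)^2$.

(ii) Let $q'=b_{\gamma',x}\otimes G'$ and $q''=b_{\gamma'',x}\otimes G''$. The squared Hellinger distance is subadditive over products and does not increase under maps. Hence
$$H_x^2(\theta',\theta'')\le H^2(q',q'')\le Cx(\sqrt{\gamma'}-\sqrt{\gamma''})^2+H^2(G',G'').$$
Now fix $y$ and sum over $\{(d,k):k-d=y\}$. In abbreviated notation, $p'(\psi'-\psi'')=\sum(w-\psi'')(q'-q'')$. The same identity holds with the roles exchanged. Therefore
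$$(p'+p'')|\psi'-\psi''|\le4\sum|q'-q''|\le4\Big(2(p'+p'')\sum(\sqrt{q'}-\sqrt{q''})^2\Big)^{1/2}.$$
Square, divide by $p'+p''$, and sum over $y$.

(iii) The first two derivatives of $\gamma\mapsto(1-\gamma+\gamma S)^x$ have operator norms at most $2x$ and $4x^2$ on $\ell^1$. Combine Taylor's formula with (i). ∎

**Lemma B.2** (Sample paths). *Under a close sequence $\theta^\circ$, the following hold.*

*(i) Each moment of $V_t$ is bounded uniformly in $n$ and $t\le n$. Moreover, $E|X_t-m_t|\le C\sqrt s+Cs\rho(\theta^\circ,\theta)$.*

*(ii) $E|(\nu_n-\bar\nu)u|\prec n^{-1/2}$, uniformly over all $u$ with $|u(x+1)-u(x)|\le(1+x/s)/s$.*

*(iii) If the constant defining $\mathcal X$ is small enough, then whp at least $cn$ indices $t<n$ satisfy $X_{t-1}\in\mathcal X$ and $X_t=X_{t-1}+1$.*

*(iv) In Case II, $\max_x\nu_n(x)\to0$ in probability.*

*Proof.* Put $\alpha_\circ=1-\gamma^\circ$. We have $s\gamma^\circ\le C$ and $\sum_{i<n}\alpha_\circ^i\le Cs$. For the latter, note that $\gamma^\circ/\gamma\to1$ if $n\gamma\ge1$, and that $s\ge cn$ otherwise.

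(i) We have the representation with independent terms
$$X_t\overset d=\alpha_\circ^t\circ x_0+\sum_{i<t}\alpha_\circ^i\circ\varepsilon_{t-i}. \tag{B.1}$$
Since $E(z\circ\varepsilon_1)^j\le zE\varepsilon_1^j$, Rosenthal's inequality gives $EX_t^j\le C_js^j$. Also $\mathrm{Var}X_t\le Cs$. The moments of $D_t$ are bounded because $s\gamma^\circ\le C$.

Couple the chain with a chain $X'$ having parameter $\theta$. Use common uniform variables for the thinnings and maximally coupled innovations. Then
$$E|X_t-X'_t|\le\alpha_\circ E|X_{t-1}-X'_{t-1}|+|\gamma^\circ-\gamma|m_{t-1}+\sum_kk|G^\circ-G|(k).$$
The last two terms are at most $C\rho(\theta^\circ,\theta)$, by Lemma B.1(i) and the Cauchy–Schwarz inequality. Thus
$$E|X_t-X_t'|\le Cs\rho(\theta^\circ,\theta), \tag{B.2}$$
which completes (i).

(ii) First let $u$ be $1$-Lipschitz. Then $x\mapsto E(u(X_t)\mid X_j=x)$ is $\alpha_\circ^{t-j}$-Lipschitz. In the Doob martingale of $\sum_{t<n}u(X_t)$, the $j$th increment is therefore a conditionally centered $Cs$-Lipschitz function of $X_j$. Its variance is at most $Cs^2E\,\mathrm{Var}(X_j\mid X_{j-1})\le Cs^2$. Hence $\mathrm{Var}(\nu_nu)\le Cs^2/n$, and (B.2) bounds $|E\nu_nu-\bar\nu u|$.

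For general $u$, apply this to $u(\min(x,\lceil Ks\rceil))$, which is $CK/s$-Lipschitz. The remainder is negligible by (A.1).

(iii) In Case I, Jensen's inequality gives $P(X'_t=0)\ge G(0)\gamma^{m_{t-1}}\ge c$ for $t\ge1$. So $\nu_n(0)\ge c$ whp, by (ii). In Case II, (i) and (2.2) give $\nu_n(\mathcal X)\ge1/3$ whp. For $x\in\mathcal X$ we have $p_{\theta^\circ,x}(1)\ge\alpha_\circ^xG^\circ(1)\ge c$. The law of large numbers for bounded martingale differences gives the claim.

(iv) Fix $m$. For large $n$, each term in (B.1) with $i<m$ takes both values $0$ and $1$ with probability at least $c$, where $c$ does not depend on $m$. By the Kolmogorov–Rogozin inequality, a sum of $m$ such independent variables has atoms of size at most $C/\sqrt m$. Hence all $j$-step transition probabilities with $j\ge m$ are at most $C/\sqrt m$. It follows that
$$E\sum_x\nu_n(x)^2\le2m/n+C/\sqrt m .$$
Let $n\to\infty$ and then $m\to\infty$. ∎
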